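# A ONE-STEP CRITERION FOR THE CONSTRAINED OPTIMALITY OF MARKOV DECISION PROCESSES WITH BOREL SPACES AND VARYING DISCOUNT FACTORS

Claude

*Autonomous unpublished manuscript*

This paper deals with discrete-time Markov decision processes (DTMDPs) with finitely many constraints, Borel state and action spaces, and a measurable nonnegative discount factor that depends on the state and the action. The negative parts of the costs are controlled by a bounding function whose discounted expectation tends to zero. No continuity, compactness, or upper bound on the discount factor is assumed. We give a one-step condition on the unconstrained Lagrangian problems that holds if and only if, for every initial state and all constraint bounds, the constrained problem has no duality gap and is solvable whenever its value is finite. The optimal policy can then be chosen stationary, for every initial distribution that integrates the bounding function. The condition holds whenever the expressions minimized in the Lagrangian optimality equations are inf-compact in the action. This extends the existence theorems of Wu and Tang and of Feinberg, Jaśkiewicz and Nowak, and it applies to models whose occupation measures do not form a weakly closed set.

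*Keywords:* constrained optimality problem, discrete-time Markov decision processes, Borel spaces, varying discount factors, necessary and sufficient condition, stationary policy

*Classification:* 90C40, 90C39, 90C29

## 1. INTRODUCTION

This paper asks when a constrained DTMDP with Borel spaces, varying discount factors and unbounded costs has an optimal stationary policy. Our aim is to replace the usual continuity-compactness hypotheses by a condition that is necessary as well as sufficient.

Without constraints, the answer is classical. For nonnegative or bounded discounted costs, an optimal stationary policy exists exactly when the infimum in the optimality equation is attained at every state [4, Corollary 9.12.1]. Weak or setwise continuity of the transition law is just a way to verify this attainment; see [23] and, for noncompact action sets, [3, 10, 11]. State-dependent discount factors are treated in [25], and in [24] they may exceed one.

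The constrained theory is different, because its existence theorems rest on the compactness of a set of occupation or strategic measures. This route is taken in [2, 13] for countable state spaces and in [12, 16] for Borel spaces. For varying discount factors, Zhang [27] assumes that the factor is continuous. Wu and Tang [26, Theorem 3.11] allow a measurable factor bounded away from one, with compact action sets, setwise continuous transitions, and costs that are continuous in the action and bounded by a weight function. For a constant factor, Feinberg, Jaśkiewicz and Nowak [9] require only semicontinuous costs with uniformly integrable negative parts, but keep compact action sets and weakly or setwise continuous transitions. Conditions of the same kind underlie the total cost results of [5, 6, 21] and the recent nonstationary theory of [18]. Results that need no continuity, such as [7], simplify a given policy but do not produce an optimal one. We are not aware of a constrained counterpart of the attainment criterion.

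We provide one here. Under a one-sided bound on the costs (Assumption 2.2), which is automatic for nonnegative costs, we prove the following.

1. A one-step condition, which we call regularity, holds at all states if and only if, for all initial states and bounds, the constrained problem has no duality gap and attains every finite value. It is also equivalent to attainment alone, provided that each criterion may serve as the objective. Regularity yields optimal stationary policies for all admissible initial distributions (Theorem 3.7).
2. Regularity holds if the expression minimized in each unconstrained Lagrangian optimality equation is inf-compact in the action (Theorem 3.8). So the usual verification for the unconstrained problem also settles the constrained one. Mere attainment in these equations is not enough (Example 4.3).
3. The existence theorems of [9] and [26] follow. The hypotheses of [26] can be relaxed to noncompact action sets, one-sided semicontinuity and state-action dependent discount factors that may exceed one (Corollary 3.9 and Remark 3.10). We also cover a model whose transitions are neither weakly nor setwise continuous (Example 4.1).

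The equivalence concerns all initial states and bounds together, so a single instance may be solvable although regularity fails. Total reward models that violate Assumption 2.2 are not covered.

The proof uses no topology on occupation measures, but it borrows several known ideas. Recursions for sets of performance vectors or for constraint levels appear in [14, 15, 20]. That a self-generating set consists of attainable vectors is the principle of [1]. Lexicographic optimization is used for constrained DTMDPs in [13] and for integrals of set-valued maps in [19]. Our passage from a mixture to a stationary policy combines arguments of [6] and [9]. The number $q+1$ of policies in an optimal mixture, where $q$ is the number of constraints, is known under continuity-compactness conditions [9, 12, 21, 27]. The contribution here is the existence criterion.

Section 2 describes the model and defines regularity. Subsection 3.1 studies performance sets, Subsection 3.2 proves the main theorem, and Subsection 3.3 gives verifiable conditions. Section 4 contains a cash-balance system and two counterexamples, and Section 5 concludes.

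## 2. THE MODEL OF CONSTRAINED DTMDPS

The control model is

$$\mathcal M:=\{S,\ A,\ A(x),\ Q(dy|x,a),\ \alpha(x,a),\ c^0(x,a),\ (c^l(x,a),d^l,1\le l\le q),\ \gamma\}.\tag{1}$$

Here $S$ and $A$ are Borel spaces. The set $K:=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map $\bar f:S\to A$. The transition law $Q$ is a Borel stochastic kernel on $S$ given $K$. The discount factor $\alpha:K\to[0,\infty)$ and the costs $c^l:K\to(-\infty,\infty]$ are Borel functions. The vector of bounds is $d=(d^1,\dots,d^q)\in\mathbb R^q$, and $\gamma$ is the initial distribution.

Put $n:=q+1$ and $c:=(c^0,\dots,c^q)$. Vectors in $\mathbb R^n$ are indexed by $0,\dots,q$ and compared coordinatewise, and $\mathbf 1:=(1,\dots,1)$. Let $\Lambda:=(0,\infty)^n$ and $|\lambda|:=\lambda\cdot\mathbf 1$. We use the convention $0\cdot\infty=0$ and write

$$Q_\alpha(dy|x,a):=\alpha(x,a)Q(dy|x,a),\qquad Q_\alpha u(x,a):=\int_S u(y)\,Q_\alpha(dy|x,a).$$

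**Definition 2.1.** A *policy* is a sequence $\pi=\{\pi_m\}$ of Borel stochastic kernels on $A$ given the histories $h_m=(x_0,a_0,\dots,x_m)$, with $\pi_m(A(x_m)|h_m)=1$. It is *stationary* if $\pi_m(\cdot|h_m)=\varphi(\cdot|x_m)$ for a single kernel $\varphi$. It is *deterministic stationary* if, moreover, $\varphi(\cdot|x)=\delta_{f(x)}$ for a Borel map $f$. These three classes are denoted by $\Pi$, $\Phi$ and $F$.

Let $P^\pi_\gamma$ be the law of the state-action process and $E^\pi_\gamma$ the corresponding expectation. We write $x$ in place of $\gamma=\delta_x$. The set $\{P_\gamma^\pi:\pi\in\Pi\}$ is convex [8, §§3.5 and 5.5]. A policy whose law is a convex combination of $P^{f_1}_\gamma,\dots,P^{f_k}_\gamma$ is called a *mixture* of $f_1,\dots,f_k$. The accumulated discount is

$$\theta_0:=1,\qquad\theta_m:=\prod_{k=0}^{m-1}\alpha(x_k,a_k).$$

**Assumption 2.2.** There is a Borel function $\omega:S\to[0,\infty)$ such that

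(a) $(c^l)^-(x,a)+Q_\alpha\omega(x,a)\le\omega(x)$ for all $(x,a)\in K$ and $0\le l\le q$;

(b) $\lim_{m\to\infty}E^\pi_x[\theta_m\omega(x_m)]=0$ for all $x\in S$ and $\pi\in\Pi$.

An initial distribution $\gamma$ is *admissible* if $\int\omega\,d\gamma<\infty$.

**Definition 2.3.** For admissible $\gamma$ and $\pi\in\Pi$, let $V(\gamma,\pi)$ be the vector with coordinates

$$V^l(\gamma,\pi):=E^\pi_\gamma\Big[\sum_{m=0}^\infty\theta_m c^l(x_m,a_m)\Big].\tag{2}$$

The *performance set* is $U(\gamma):=\{z\in\mathbb R^n: V(\gamma,\pi)\le z\text{ for some }\pi\in\Pi\}$.

By Assumption 2.2(a), the negative parts contribute at most $\int\omega\,d\gamma$ to (2). Hence $V^l(\gamma,\pi)\in(-\infty,\infty]$ is well defined. The *constrained optimality problem* is

$$\text{COP}:\quad\text{minimize }V^0(\gamma,\pi)\text{ over }\pi\in\Pi\text{ subject to }V^l(\gamma,\pi)\le d^l,\ 1\le l\le q.$$

Its value is denoted by $V^*(\gamma,d)$, with $\inf\emptyset=\infty$. We write $\text{COP}_j$ for the problem of minimizing $V^j$ under real upper bounds on the other $q$ criteria.

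For $\lambda\in\Lambda$, the unconstrained Lagrangian problem gives the functions

$$v_\lambda(x):=\inf_{\pi\in\Pi}\lambda\cdot V(x,\pi),\qquad H_\lambda(x,a):=\lambda\cdot c(x,a)+Q_\alpha v_\lambda(x,a).\tag{3}$$

The integral exists because $v_\lambda\ge-|\lambda|\omega$ and $v_\lambda$ is universally measurable (see Section 3). The *dual value* of COP is

$$V_*(\gamma,d):=\sup\Big\{\int_S v_\lambda\,d\gamma-\sum_{l=1}^q\lambda^ld^l:\ \lambda\in\Lambda,\ \lambda^0=1\Big\}.\tag{4}$$

**Definition 2.4.** A state $x$ is *regular* if the following holds. Whenever $z\in\mathbb R^n$ satisfies $v_\lambda(x)\le\lambda\cdot z$ for all $\lambda\in\Lambda$, there are finitely many actions $a_i\in A(x)$ and weights $p_i>0$ with $\sum_ip_i=1$ such that

$$\sum_ip_iH_\lambda(x,a_i)\le\lambda\cdot z\qquad\forall\lambda\in\Lambda.\tag{5}$$

**Remark 2.5.** (a) The optimality equation is $v_\lambda(x)=\inf_aH_\lambda(x,a)$. Regularity therefore says that if each multiplier separately can be answered by actions, up to an arbitrarily small error, then one randomized action answers all multipliers exactly. For $q=0$ it says that the infimum is attained when it is finite.

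(b) For nonnegative costs, Assumption 2.2 holds with $\omega=0$, whatever $\alpha$ is.

(c) Suppose, as in [26], that $\alpha\le\bar\alpha$, $c^l\ge-Lw$ and $\int w\,dQ(\cdot|x,a)\le\beta w(x)$, where $\bar\alpha\beta<1$. Then Assumption 2.2 holds with $\omega=Lw/(1-\bar\alpha\beta)$.

## 3. MAIN STATEMENTS

We first reduce to nonnegative costs. Under Assumption 2.2, let

$$g(x,a):=\omega(x)-Q_\alpha\omega(x,a)\ge0,\qquad\tilde c^{\,l}:=c^l+g\ge0.\tag{6}$$

For admissible $\gamma$, telescoping gives

$$E_\gamma^\pi\sum_{m<N}\theta_mg(x_m,a_m)=\int\omega\,d\gamma-E^\pi_\gamma[\theta_N\omega(x_N)].$$

The last term tends to zero by Assumption 2.2(b) and dominated convergence, since $E_x^\pi[\theta_N\omega(x_N)]\le\omega(x)$. So replacing $c$ by $\tilde c$ adds $\int\omega\,d\gamma$ to every $V^l(\gamma,\pi)$. It adds $|\lambda|\omega(x)$ to both $v_\lambda(x)$ and $H_\lambda(x,a)$. Regularity is unchanged. After the same shift of the bounds, so are the optimal policies and the validity of $V^*=V_*$. **Accordingly, the costs are nonnegative in Subsection 3.1 and in Lemmas 3.5 and 3.6**, and every initial distribution is allowed there.

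We use the following facts from [4, Chapter 7].

- Analytic sets are universally measurable. They are preserved by countable unions and intersections and by Borel images and preimages.
- A function $u$ is *lower semianalytic* if all sets $\{u<r\}$ are analytic. Its epigraph is then analytic. This property is preserved by countable suprema, by partial minimization over an analytic set, and by integration with respect to a Borel kernel.
- An analytic subset of a product of two Borel spaces has a universally measurable selector on its projection (the Jankov–von Neumann theorem).
- Universally measurable maps are closed under composition. Each agrees with a Borel map almost everywhere with respect to any given finite measure.

### 3.1. Properties of performance sets

**Lemma 3.1.** Let $\lambda\in\Lambda$.

(a) The functions $v_\lambda$ and $H_\lambda$ are lower semianalytic, and $v_\lambda(x)=\inf_{a\in A(x)}H_\lambda(x,a)$.

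(b) If $u:S\to[0,\infty]$ is lower semianalytic and $u(x)\ge\inf_{a\in A(x)}\{\lambda\cdot c(x,a)+Q_\alpha u(x,a)\}$ for all $x$, then $u\ge v_\lambda$.

(c) $\inf_\pi\lambda\cdot V(\gamma,\pi)=\int v_\lambda\,d\gamma$ for every $\gamma$.

*Proof.* Consider the undiscounted model with states $(x,t)\in S\times[0,\infty)$ and nonnegative cost $t\,\lambda\cdot c(x,a)$, in which $x$ moves according to $Q$ and $t$ moves to $t\alpha(x,a)$. Let $J^*$ be its value over universally measurable policies. By [4, Corollary 9.4.1 and Propositions 9.8, 9.10, 9.19], $J^*$ is lower semianalytic, solves the optimality equation, and lies below every nonnegative lower semianalytic supersolution. Moreover, for each $\varepsilon>0$ some policy is $\varepsilon$-optimal at all states.

The coordinate $t_m$ is a Borel function of $t_0$ and $h_m$. For a fixed initial law, the kernels of a universally measurable policy can be replaced successively by Borel versions without changing the law of the process. Hence $J^*(x,t)=t\,v_\lambda(x)$. This gives (a), and (b) follows by considering $t\,u(x)$. Starting the $\varepsilon$-optimal policies from $\gamma\otimes\delta_1$ gives "$\le$" in (c), and "$\ge$" is immediate. $\square$

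Call a possibly empty set $C\subset\mathbb R^n_+$ an *upper set* if $C+\mathbb R^n_+\subset C$, and put $\sigma_C(\lambda):=\inf_{z\in C}\lambda\cdot z$. An ordered basis $\xi_1,\dots,\xi_n$ of $\mathbb R^n$ defines a *lexicographic order*: $z\prec z'$ if the first nonzero number among $\xi_1\cdot(z'-z),\dots,\xi_n\cdot(z'-z)$ is positive. The next lemma collects the convex geometry that we need.

**Lemma 3.2.** (a) For a convex upper set $C$,
$$\operatorname{cl}C=\{z\in\mathbb R^n:\lambda\cdot z\ge\sigma_C(\lambda)\ \forall\lambda\in\Lambda\},$$
and it suffices to use rational $\lambda$.

(b) Finite positive linear combinations of closed upper sets are closed. The convex hull of a closed upper set is closed.

(c) Let $C$ be a closed convex upper set. For every $z\in C$ there is a convex combination $z'$ of at most $n$ extreme points of $C$ with $z'\le z$. If $z$ is extreme, no other point $z'\in C$ satisfies $z'\le z$.

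(d) A point of a convex set $C\subset\mathbb R^n$ is extreme if and only if it is the least element of $C$ for some lexicographic order.

(e) If $\eta$ is an integrable $\mathbb R^n$-valued function with $\eta\succeq0$ a.e., then $\int\eta\succeq0$, with equality only if $\eta=0$ a.e.

*Proof.* (a) The case $C=\emptyset$ and the inclusion "$\subset$" are clear. If $z\notin\operatorname{cl}C\ne\emptyset$, separation gives $\lambda$ with $\lambda\cdot z<\sigma_C(\lambda)$, and $\lambda\ge0$ because $C$ is an upper set. Since $\sigma_C$ is nondecreasing, the strict inequality persists for rational $\lambda'\in\Lambda$ close to $\lambda$ with $\lambda'\ge\lambda$.

(b) If a sequence of sums of nonnegative vectors converges, then the summands are bounded. This proves the first assertion. For the second, by Carathéodory's theorem consider convex combinations $\sum_{i=0}^np_{i,k}z_{i,k}\to z$ with $z_{i,k}\in C$. Along a subsequence, $p_{i,k}\to p_i$, and $z_{i,k}\to z_i\in C$ whenever $p_i>0$. Then $z\ge\sum_{i:p_i>0}p_iz_i$, and $\operatorname{conv}C$ is an upper set.

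(c) A nonempty $C$ contains no line and has recession cone $\mathbb R_+^n$. Thus $C=\operatorname{conv}(\operatorname{ext}C)+\mathbb R^n_+$ by [22, Theorem 18.5]. Let $z'$ minimize $\mathbf 1\cdot u$ over the compact set $\{u\in C:u\le z\}$. Then $z'$ is a boundary point of $C$ and a convex combination of extreme points. A supporting hyperplane at $z'$ contains these points, so Carathéodory's theorem in that hyperplane reduces their number to $n$. For the last assertion, if $z'\in C$ and $z'\le z$, then $z$ is the midpoint of $z'$ and $2z-z'\in C$.

(d) A least element is clearly extreme. Conversely, let $z$ be extreme and $C_0:=C$. If $C_{k-1}\ne\{z\}$, then $z$ is not in the relative interior of $C_{k-1}$. So some linear form $\xi_k$ is nonconstant on $C_{k-1}$ and attains its minimum over $C_{k-1}$ at $z$. Put $C_k:=\{u\in C_{k-1}:\xi_k\cdot u=\xi_k\cdot z\}$. The dimension drops at each step, so the construction ends at $\{z\}$. The forms obtained are linearly independent, and any completion of them to a basis gives the required order.

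(e) If $\eta$ is not zero a.e., take the first $k$ for which $\xi_k\cdot\eta$ is not zero a.e. This function is nonnegative a.e., so its integral is positive. $\square$

For a finite measure $\rho$ on $S$ and $(x,a)\in K$, define

$$R(\rho):=\Big\{z\in\mathbb R^n:\lambda\cdot z\ge\int v_\lambda\,d\rho\ \ \forall\lambda\in\Lambda\Big\},$$

$$G(x,a):=\{z\in\mathbb R^n:\lambda\cdot z\ge H_\lambda(x,a)\ \ \forall\lambda\in\Lambda\}.$$

The set $U(\gamma)$ is a convex upper set. Since all coordinates of $\lambda\in\Lambda$ are positive, Lemma 3.1(c) gives $\sigma_{U(\gamma)}(\lambda)=\int v_\lambda\,d\gamma$. By Lemma 3.2(a),

$$R(\gamma)=\operatorname{cl}U(\gamma).\tag{7}$$

We also have $R(t\gamma)=tR(\gamma)$ for $t>0$, and $R(0)=\mathbb R^n_+$. So every $R(\rho)$ is a closed convex upper set with $\sigma_{R(\rho)}(\lambda)=\int v_\lambda\,d\rho$. If $c(x,a)$ is finite, then

$$G(x,a)=c(x,a)+R\big(Q_\alpha(\cdot|x,a)\big),\tag{8}$$

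and otherwise $G(x,a)=\emptyset$. Thus $G(x,a)$ is a closed convex upper set with $\sigma_{G(x,a)}(\lambda)=H_\lambda(x,a)$. By Lemma 3.1(a), $G(x,a)\subset R(x)$. Since rational multipliers suffice, the sets

$$\{(x,z):z\in R(x)\}\quad\text{and}\quad\{(x,z,a):(x,a)\in K,\ z\in G(x,a)\}\tag{9}$$

are analytic.

**Lemma 3.3.** For $x\in S$, the following are equivalent.

(a) The state $x$ is regular.

(b) Every extreme point of $R(x)$ belongs to $G(x,a)$ for some $a\in A(x)$.

(c) The set $C(x):=\operatorname{conv}\bigcup_{a\in A(x)}G(x,a)$ is closed.

*Proof.* (a)⇒(b). Let $z$ be an extreme point of $R(x)$, and take $a_i,p_i$ as in (5). By Lemma 3.2(b), $C:=\sum_ip_iG(x,a_i)$ is a closed convex upper set, and $\sigma_C(\lambda)=\sum_ip_iH_\lambda(x,a_i)$. Hence $z\in C$ by Lemma 3.2(a). So $z=\sum_ip_iz_i$ with $z_i\in G(x,a_i)\subset R(x)$, and extremality gives $z=z_i$.

(b)⇒(c). The set $C(x)$ is a convex upper subset of $R(x)$ that contains all its extreme points. By Lemma 3.2(c), it equals $R(x)$.

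(c)⇒(a). Lemma 3.1(a) gives $\sigma_{C(x)}(\lambda)=v_\lambda(x)$, so $C(x)=R(x)$ by Lemma 3.2(a). Every $z\in R(x)$ is therefore a convex combination of points $z_i\in G(x,a_i)$, and (5) follows. $\square$

The next lemma shows that taking the lexicographically least point commutes with integration over the state.

**Lemma 3.4.** Fix a lexicographic order. Let $D$ be the set of states $x$ for which $R(x)$ has a least element, and denote that element by $e(x)$.

(a) The set $D$ and the map $e$ are universally measurable.

(b) If $\rho$ is a finite measure and $R(\rho)$ has a least element $z$, then $\rho(S\setminus D)=0$ and $z=\int_De\,d\rho$.

*Proof.* (a) By (9), the functions

$$\psi_k(x,t_1,\dots,t_{k-1}):=\inf\{\xi_k\cdot z:\ z\in R(x),\ \xi_j\cdot z=t_j\text{ for }j<k\}$$

are lower semianalytic on $S\times[-\infty,\infty]^{k-1}$. So the functions defined recursively by $t_k(x):=\psi_k(x,t_1(x),\dots,t_{k-1}(x))$ are universally measurable. A state $x$ lies in $D$ exactly when $(x,t_1(x),\dots,t_n(x))$ belongs to the analytic set

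$$\{(y,\xi_1\cdot z,\dots,\xi_n\cdot z):y\in S,\ z\in R(y)\}.$$

In that case $e(x)$ is the solution of the linear system $\xi_k\cdot e(x)=t_k(x)$, $1\le k\le n$.

(b) The point $z$ is extreme. If $\rho=0$, then $z=0$ and there is nothing to prove. Otherwise we may assume, by scaling, that $\rho$ is a probability measure. Directly from the definition of $R$, an integrable function $\zeta$ satisfies

$$\zeta(y)\in R(y)\ \ \rho\text{-a.e.}\quad\Longrightarrow\quad\int\zeta\,d\rho\in R(\rho).\tag{10}$$

By (7), there are policies $\pi^k$ with $V(\rho,\pi^k)\le z+k^{-1}\mathbf 1$. The Borel functions $\zeta_k(y):=V(y,\pi^k)$ are nonnegative and bounded in $L^1(\rho)$, and $\zeta_k(y)\in R(y)$ a.e. Komlós' theorem [17] states that an $L^1$-bounded sequence has a subsequence all of whose further subsequences have a.e. convergent Cesàro means. Apply it to each coordinate, and let $\zeta$ be a Borel version of the limit.

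Since $R(y)$ is closed and convex, $\zeta(y)\in R(y)$ a.e. Fatou's lemma gives $\int\zeta\,d\rho\le z$. By (10) and Lemma 3.2(c), $\int\zeta\,d\rho=z$.

It remains to show that $\zeta(y)$ is least in $R(y)$ a.e. The set $B:=\{(y,u):u\in R(y),\ u\prec\zeta(y)\}$ is analytic. Suppose that its projection on $S$ has positive measure. The selection theorem then gives a Borel set $\Gamma$ with $\rho(\Gamma)>0$ and a bounded Borel map $\eta$ on $\Gamma$ whose graph lies in $B$. Let $\zeta'$ equal $\eta$ on $\Gamma$ and $\zeta$ elsewhere. Then $\int\zeta'd\rho\in R(\rho)$ by (10), while $\int\zeta'd\rho\prec z$ by Lemma 3.2(e). This contradicts the choice of $z$. Hence $y\in D$ and $\zeta(y)=e(y)$ for $\rho$-a.e. $y$. $\square$

### 3.2. Existence of optimal stationary policies

**Lemma 3.5.** Suppose that every state is regular. For every $\gamma$ and every extreme point $z$ of $R(\gamma)$, there is $f\in F$ with $V(\gamma,f)=z$.

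*Proof.* Choose a lexicographic order for which $z$ is least in $R(\gamma)$, and let $D$ and $e$ be as in Lemma 3.4. Let $s(x,z')$ be a universally measurable selector of actions for the second set in (9). For $x\in D$, the point $e(x)$ is extreme in $R(x)$, so $s(x,e(x))$ is defined by Lemma 3.3. Put

$$\hat f(x):=s(x,e(x))\ \text{ for }x\in D,\qquad\hat f(x):=\bar f(x)\ \text{ for }x\notin D.$$

This map is universally measurable.

Let $x\in D$. Since $e(x)\in G(x,\hat f(x))\subset R(x)$, the point $e(x)$ is least in $G(x,\hat f(x))$. By (8), $e(x)-c(x,\hat f(x))$ is least in $R(Q_\alpha(\cdot|x,\hat f(x)))$. Lemma 3.4(b) now gives

$$Q_\alpha(S\setminus D\,|\,x,\hat f(x))=0,\qquad e(x)=c(x,\hat f(x))+\int_De(y)\,Q_\alpha(dy|x,\hat f(x)).\tag{11}$$

Iterating (11) and using $e\ge0$, we obtain $V(x,\hat f)\le e(x)$ on $D$. Lemma 3.4(b) with $\rho=\gamma$ then yields $V(\gamma,\hat f)\le\int_De\,d\gamma=z$.

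Choose $f\in F$ equal to $\hat f$ a.e. with respect to $\sum_m2^{-m}P^{\hat f}_\gamma(x_m\in\cdot)$, using $\bar f$ on the exceptional Borel null set. By induction on time, $P^f_\gamma=P_\gamma^{\hat f}$. Thus $V(\gamma,f)\le z$, and equality holds by Lemma 3.2(c). $\square$

Since $\alpha$ is unrestricted, occupation measures need not be $\sigma$-finite. The following lemma nevertheless replaces a mixture by a stationary policy.

**Lemma 3.6.** Let $f_1,\dots,f_k\in F$ have finite vectors $V(\gamma,f_i)$, and let $p_i>0$ with $\sum_ip_i=1$. There is $\varphi\in\Phi$ such that each $\varphi(\cdot|x)$ is concentrated on $\{f_1(x),\dots,f_k(x)\}$ and

$$V(\gamma,\varphi)\le\sum_ip_iV(\gamma,f_i).$$

*Proof.* Put $Q_i(\cdot|x):=Q_\alpha(\cdot|x,f_i(x))$, $b_i(x):=\mathbf 1\cdot c(x,f_i(x))$, and

$$W_i:=\sum_{m\ge0}Q_i^mb_i,\qquad\mu_i:=\sum_{m\ge0}\gamma Q_i^m,\qquad\mu:=\sum_ip_i\mu_i.$$

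Let $Y$ be the Borel set on which all $W_i$ are positive. For $x\notin Y$, let $\varphi(\cdot|x):=\delta_{f_i(x)}$, where $i$ is the first index with $W_i(x)=0$. Since $W_i=b_i+Q_iW_i$, this action has zero cost vector and $Q_i(Y|x)=0$.

The function $u_i:=\sum_m2^{-m}Q_i^mb_i$ is positive on $Y$. It is $\mu_i$-integrable, because $\int Q_i^mb_i\,d\mu_i\le\int W_i\,d\gamma<\infty$ for every $m$. So $\min_iu_i$ is positive on $Y$ and $\mu$-integrable, which shows that $\mu$ is $\sigma$-finite on $Y$. By the Radon–Nikodym theorem, there are Borel functions $w_i\ge0$ with $\sum_iw_i=1$ and $p_i\,d\mu_i=w_i\,d\mu$ on $Y$. Define

$$\varphi(\cdot|x):=\sum_iw_i(x)\,\delta_{f_i(x)},\qquad x\in Y.$$

Let $Q_\varphi(\cdot|x):=\int Q_\alpha(\cdot|x,a)\varphi(da|x)$. For every Borel set $\Gamma\subset Y$,

$$\mu(\Gamma)=\gamma(\Gamma)+\sum_ip_i\int_SQ_i(\Gamma|x)\mu_i(dx)\ge\gamma(\Gamma)+\int_YQ_\varphi(\Gamma|x)\mu(dx).$$

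Since $Q_\varphi(Y|x)=0$ for $x\notin Y$, induction on $N$ shows that $\sum_{m\le N}\gamma Q_\varphi^m\le\mu$ on $Y$. The policy $\varphi$ incurs no cost outside $Y$. Therefore

$$V^l(\gamma,\varphi)\le\int_Y\sum_iw_i(x)c^l(x,f_i(x))\,\mu(dx)\le\sum_ip_iV^l(\gamma,f_i).\qquad\square$$

We now return to costs of either sign and state the main result.

**Theorem 3.7.** Under Assumption 2.2, the following statements are equivalent.

(a) Every state is regular.

(b) For every admissible $\gamma$ and every $d\in\mathbb R^q$, we have $V^*(\gamma,d)=V_*(\gamma,d)$. If this value is finite, COP has an optimal stationary policy that uses at most $q+1$ actions at each state, and also an optimal mixture of at most $q+1$ deterministic stationary policies.

(c) For every $x\in S$ and $d\in\mathbb R^q$, we have $V^*(x,d)=V_*(x,d)$, and COP has an optimal policy in $\Pi$ whenever this value is finite.

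(d) For every initial state, every $0\le j\le q$ and all real bounds, $\text{COP}_j$ has an optimal policy in $\Pi$ whenever its value is finite.

(e) The set $U(x)$ is closed for every $x\in S$.

*Proof.* By (6), we may assume that the costs are nonnegative. From the definitions,

$$V^*(\gamma,d)=\inf\{t:(t,d)\in U(\gamma)\},\qquad(t,d)\in R(\gamma)\iff t\ge V_*(\gamma,d).\tag{12}$$

(a)⇒(b). By Lemmas 3.2(c) and 3.5, every $z\in R(\gamma)$ satisfies

$$\sum_{i=1}^kp_iV(\gamma,f_i)\le z\tag{13}$$

for some $k\le q+1$, policies $f_i\in F$, and positive weights with sum one. The left-hand side is the cost vector of a mixture. Hence $U(\gamma)=R(\gamma)$, and (12) gives $V^*=V_*$.

If the value is finite, apply (13) to $z=(V^*(\gamma,d),d)\in R(\gamma)$. The mixture is then feasible and optimal, and so is the stationary policy given by Lemma 3.6.

(b)⇒(c). Every Dirac measure is admissible.

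(c)⇒(e). If $(t,d)\in R(x)$, then $V^*(x,d)=V_*(x,d)\le t$ by (12). An optimal policy shows that $(t,d)\in U(x)$. Thus $U(x)=R(x)$.

(e)⇒(d). Fix the coordinates other than the $j$th at the given bounds. The $j$th coordinates of the corresponding points of $U(x)$ form a closed subset of $[0,\infty)$. Its infimum is the value of $\text{COP}_j$, which is therefore attained if it is finite.

(d)⇒(e). Let $z\in\operatorname{cl}U(x)$. Let $\mathbf 1_j$ have ones in the coordinates $j,\dots,q$ and zeros elsewhere, so that $\mathbf 1_{q+1}=0$. We show by induction on $j$ that

$$z+\varepsilon\mathbf 1_j\in U(x)\qquad\forall\varepsilon>0.$$

This holds for $j=0$ because $U(x)$ is an upper set. Suppose that it holds for some $j\le q$, and fix $\varepsilon>0$. Consider $\text{COP}_j$ with the bounds $z^l$ for $l<j$ and $z^l+\varepsilon$ for $l>j$. For $0<\delta\le\varepsilon$, a policy with $V(x,\pi)\le z+\delta\mathbf 1_j$ is feasible. So the value is at most $z^j$, and an optimal policy satisfies $V(x,\pi)\le z+\varepsilon\mathbf 1_{j+1}$. This completes the induction. The case $j=q+1$ gives $z\in U(x)$.

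(e)⇒(a). Let $z$ be an extreme point of $R(x)=U(x)$, and choose a lexicographic order for which it is least. By Lemma 3.2(c), $z=V(x,\pi)$ for some $\pi\in\Pi$. For $a\in A(x)$, define the continuation policy $\pi^a_m(\cdot|h):=\pi_{m+1}(\cdot|x,a,h)$, and put

$$\zeta(a):=c(x,a)+\int_SV(y,\pi^a)\,Q_\alpha(dy|x,a).$$

The map $\zeta$ is Borel, and conditioning on the first step gives $\int\zeta(a)\pi_0(da|x)=z$. Also, $\lambda\cdot\zeta(a)\ge H_\lambda(x,a)$ for all $\lambda\in\Lambda$. Thus, for $\pi_0(\cdot|x)$-a.e. $a$, the vector $\zeta(a)$ is finite and lies in $G(x,a)\subset R(x)$, so that $\zeta(a)\succeq z$. By Lemma 3.2(e), $\zeta(a)=z$ a.e. Hence $z\in G(x,a)$ for some $a$, and $x$ is regular by Lemma 3.3. $\square$

### 3.3. Sufficient conditions for regularity

A function with values in $(-\infty,\infty]$ is *inf-compact* if its sublevel sets at all real levels are compact. Such a function is lower semicontinuous (l.s.c.). With $\tilde c$ as in (6), put

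$$L_\lambda u(x,a):=\lambda\cdot\tilde c(x,a)+Q_\alpha u(x,a),\qquad T_\lambda u(x):=\inf_{a\in A(x)}L_\lambda u(x,a).$$

**Theorem 3.8.** Suppose that Assumption 2.2 holds.

(a) If $H_\lambda(x,\cdot)$ is inf-compact on $A(x)$ for all $x\in S$ and $\lambda\in\Lambda$, then all statements of Theorem 3.7 hold.

(b) The hypothesis of (a) is satisfied if there is a class $\mathcal H$ of lower semianalytic functions $S\to[0,\infty]$ with the following properties: $0\in\mathcal H$, and for all $u\in\mathcal H$, $\lambda\in\Lambda$ and $x\in S$, the function $L_\lambda u(x,\cdot)$ is inf-compact and $T_\lambda u\in\mathcal H$.

*Proof.* The reduction (6) changes $H_\lambda(x,\cdot)$ by a constant, so we may assume that $c=\tilde c$.

(a) Let $z_k\in G(x,a_k)$ and $z_k\to z$. The numbers $H_{\mathbf 1}(x,a_k)\le\mathbf 1\cdot z_k$ are bounded, so along a subsequence $a_k\to a\in A(x)$. Lower semicontinuity gives $H_\lambda(x,a)\le\lambda\cdot z$ for all $\lambda\in\Lambda$, that is, $z\in G(x,a)$. Thus the upper set $\bigcup_aG(x,a)$ is closed. Its convex hull is closed by Lemma 3.2(b), and $x$ is regular by Lemma 3.3.

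(b) We use the value iteration argument of [4, 23]. Let $u_0:=0$ and $u_{k+1}:=T_\lambda u_k$. By Lemma 3.1(a), these functions increase to a lower semianalytic function $u\le v_\lambda$. By monotone convergence, $L_\lambda u=\sup_kL_\lambda u_k$, which is inf-compact in $a$.

If $u(x)<\infty$, the sets $\{a\in A(x):L_\lambda u_k(x,a)\le u(x)\}$ are nonempty, compact and decreasing. A common point shows that $T_\lambda u(x)\le u(x)$. Lemma 3.1(b) gives $u=v_\lambda$, so $H_\lambda=L_\lambda u$. $\square$

**Corollary 3.9.** Suppose that Assumption 2.2 and one of the following conditions hold.

**(S)** For each $x\in S$, the functions $c^l(x,\cdot)$, $-Q_\alpha\omega(x,\cdot)$ and $Q_\alpha(\Gamma|x,\cdot)$ are l.s.c. on $A(x)$ for all $l$ and all Borel sets $\Gamma$. Moreover, $\mathbf 1\cdot c(x,\cdot)$ is inf-compact.

**(W)** The function $\omega$ is l.s.c. on $S$. The functions $c^l$, $-Q_\alpha\omega$ and $Q_\alpha u$ are l.s.c. on $K$ for all $l$ and all bounded continuous $u\ge0$. Moreover, $\{(x,a)\in K:x\in\Gamma,\ \mathbf 1\cdot c(x,a)\le r\}$ is compact for every compact $\Gamma\subset S$ and real $r$.

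Then every $H_\lambda(x,\cdot)$ is inf-compact, and all statements of Theorem 3.7 hold.

*Proof.* We verify Theorem 3.8(b). The costs $\tilde c^{\,l}$ are l.s.c. in $a$ under (S), and jointly l.s.c. under (W). For $u\ge0$ we have $L_\lambda u\ge(\min_l\lambda^l)\,\mathbf 1\cdot c$. So the compactness assumed for the sublevel sets of $\mathbf 1\cdot c$ passes to $L_\lambda u$ once $Q_\alpha u$ is l.s.c.

Under (S), let $\mathcal H$ consist of all nonnegative lower semianalytic functions. It is preserved by $T_\lambda$. Given $u\in\mathcal H$ and $a_k\to a$ in $A(x)$, there is a nonnegative Borel function that agrees with $u$ a.e. for $Q(\cdot|x,a)$ and all $Q(\cdot|x,a_k)$. Approximating it from below by nonnegative simple functions gives $\liminf_kQ_\alpha u(x,a_k)\ge Q_\alpha u(x,a)$.

Under (W), let $\mathcal H$ consist of all nonnegative l.s.c. functions. Each $u\in\mathcal H$ is an increasing limit of bounded continuous nonnegative functions, so $Q_\alpha u$ is l.s.c. Suppose that $x_k\to x$ and $T_\lambda u(x_k)\le r$, and choose minimizers $a_k$. The pairs $(x_k,a_k)$ lie in a compact subset of $K$, and a limit point $(x,a)$ satisfies $L_\lambda u(x,a)\le r$. Hence $T_\lambda u\in\mathcal H$. $\square$

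**Remark 3.10.** (a) With $\omega$ as in Remark 2.5(c), Assumption 2.5 of [26] implies (S). So Corollary 3.9 contains [26, Theorem 3.11]. With $\omega=0$ and $\alpha\equiv1$, it covers undiscounted models with nonnegative costs, as studied in [6, 21].

(b) The existence results [9, Theorems 1 and 2] also follow, although their integrability hypothesis refers to a single $\gamma$. In that paper $\alpha\equiv\beta\in(0,1)$, the sets $A(x)$ are compact, and the truncated costs $\max\{c^l,-k\}$ satisfy (S) or (W) with a constant $\omega$. Put $b:=\max_l(c^l)^-$ and

$$u_k(x):=\sup_\pi E^\pi_x\sum_m\beta^m\big(b(x_m,a_m)-k\big)^+,\qquad k=0,1,\dots$$

As $j\to\infty$, the Borel value functions [23] for the bounded upper semicontinuous rewards $\min\{(b-k)^+,j\}$ increase to $u_k$. Hence $u_k$ is Borel, $(b-k)^++Q_\alpha u_k\le u_k$, and $\int u_k\,d\gamma$ is the corresponding supremum from $\gamma$. This supremum tends to zero by [9, Remark 1].

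It follows that $S':=\{x:u_k(x)\to0\}$ satisfies $\gamma(S')=1$ and $Q(S'|x,a)=1$ for $x\in S'$. Restrict the model to $S'$. There $\omega:=u_0\le u_k+k/(1-\beta)$ is finite and $\gamma$-integrable. It satisfies Assumption 2.2, since

$$\beta^mE^\pi_x[\omega(x_m)]\le u_k(x)+\beta^mk/(1-\beta).$$

Let $H^k_\lambda$ be the function (3) for the truncated costs. It is l.s.c. in $a$ by Corollary 3.9, and $H_\lambda\le H_\lambda^k\le H_\lambda+|\lambda|u_k(x)$. So $H_\lambda(x,\cdot)$ is l.s.c. on the compact set $A(x)$ for each $x\in S'$, and Theorem 3.8(a) applies.

## 4. EXAMPLES

The first example is a variant of the cash-balance system of [26] in which the transition law is discontinuous in the action. The other two show that our hypotheses cannot simply be dropped.

**Example 4.1.** (A cash-balance system with fees) The state is $(r,y)\in S_0\times\mathbb R$. Here $r$ is an economic environment in a Borel space $S_0$, and $y$ is the cash deficit. The controller supplies an amount $a\in[0,\infty)$, and a fee $\kappa(a)$ is charged to the account:

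$$y_{m+1}=y_m-a_m+\kappa(a_m)+\varepsilon_m.\tag{14}$$

Given the past, the pair $(r_{m+1},\varepsilon_m)$ has law $N(\cdot|r_m)$, where $N$ is any Borel stochastic kernel. The fee $\kappa:[0,\infty)\to[0,\infty)$ is l.s.c. Examples are a fixed fee $I_{\{a>0\}}$ and a fee $\lceil a\rceil$ per started unit. The discount factor is any Borel function $\alpha:S_0\to[0,\infty)$.

The shortage cost $c^0(r,y)\ge0$ is Borel, and it is nondecreasing and l.s.c. in $y$. There is one constraint, on the discounted supply, with $c^1=a$.

**Proposition 4.2.** In Example 4.1, COP has no duality gap for any initial distribution and bound. It has an optimal stationary policy whenever its value is finite.

*Proof.* Take $\omega=0$. Let $\mathcal H$ consist of the lower semianalytic functions $u\ge0$ for which every $u(r,\cdot)$ is nondecreasing and l.s.c. A nondecreasing l.s.c. function of an l.s.c. function is l.s.c. So, by Fatou's lemma, for fixed $r$ the function

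$$L_\lambda u(r,y,a)=\lambda^0c^0(r,y)+\lambda^1a+\alpha(r)\int u\big(r',y-a+\kappa(a)+\varepsilon\big)\,N(dr'\times d\varepsilon|r)$$

is l.s.c. in $(y,a)$. It is also nondecreasing in $y$ and at least $\lambda^1a$. Hence it is inf-compact in $a$. Its minimum over $a$ is lower semianalytic and nondecreasing in $y$. The minimum is l.s.c. in $y$ by the last argument in the proof of Corollary 3.9. Theorem 3.8 now applies. $\square$

In this example the occupation measures $\sum_mE^\pi_\gamma[\theta_mI_{\{(x_m,a_m)\in\cdot\}}]$ need not form a weakly closed set. Take a single environment, $\alpha=1/2$, $\varepsilon_m=0$, $\kappa(a)=I_{\{a>0\}}$ and $y_0=0$. Supplying $1/k$ at time zero and nothing afterwards gives the measure $\delta_{(0,1/k)}+\delta_{(1-1/k,0)}$ on pairs $(y,a)$. Its weak limit is $\delta_{(0,0)}+\delta_{(1,0)}$. This is not an occupation measure, since a policy that uses only the action $0$ never leaves the state $0$.

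**Example 4.3.** (Solvability of all Lagrangian problems is not enough) Take one state, $\alpha=1/2$, $A=\{0\}\cup(1,3/2]$, and

$$c^0(a)=2-a+\big((a-1)^+\big)^2,\qquad c^1(a)=a,\qquad d^1=2.$$

For every $\lambda\ge0$, the function $\lambda\cdot c$ attains its minimum on $A$. It does so at $0$ if $\lambda^1\ge\lambda^0$, and at $3/2-\lambda^1/(2\lambda^0)$ otherwise. Thus every Lagrangian problem has an optimal policy. The constraint is strictly feasible.

On the other hand,

$$V^0+V^1=4+E\sum_m2^{-m}\big((a_m-1)^+\big)^2.$$

So feasible policies have $V^0\ge2$. Equality would require both $V^1=2$ and $a_m=0$ a.s. for all $m$, which is impossible. At each step, choosing $1+\delta$ with probability $1/(1+\delta)$ and $0$ otherwise gives $V^1=2$, and $V^0\to2$ as $\delta\downarrow0$. Hence COP has no optimal policy.

**Example 4.4.** (Assumption 2.2(b) cannot be omitted) Let $S=\{0,1,\dots\}\cup\{\Delta\}$, where $\Delta$ is absorbing and cost-free. Let $\alpha=1/2$, $c^1=0$ and $d^1=0$. At state $m$, the controller either moves to $m+1$ at no cost or moves to $\Delta$ at the cost $c^0=1-2^m$.

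Assumption 2.2(a) holds with $\omega(m)=2^m$ and $\omega(\Delta)=0$. We have $v_\lambda(m)=-\lambda^02^m$, and moving to $m+1$ gives $H_\lambda=v_\lambda(m)$ for all $\lambda$. So every state is regular. Starting from $0$, however, stopping at $m$ costs $2^{-m}-1$ in total, and never stopping costs $0$. The value $-1$ is not attained.

## 5. CONCLUSION

Under a one-sided bound on the costs, we have characterized the Borel DTMDPs with varying discount factors for which the constrained problem has no duality gap and attains every finite value, for all initial states and bounds. The criterion is a one-step condition on the unconstrained Lagrangian optimality equations, and it yields optimal stationary policies for all admissible initial distributions (Theorem 3.7). It follows from inf-compactness in the action in these equations (Theorem 3.8). As a result, the existence theorems of [9] and [26] extend to models with noncompact action sets, discount factors that may exceed one, and, as in Example 4.1, discontinuous transition laws.
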